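\documentclass[12pt]{IEEEtran}

\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\onecolumn

\title{On the Delay of Network Coding\\ over Line Networks with Dependent Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of packets is sent by random linear network coding, over a large field, along a line of erasure links with a unique worst link. For independent erasures, the expected delay is known to exceed its min-cut value by at most an explicit constant $\bar D$. We ask how much of this is due to independence. If the time slots are independent and identically distributed, but the links within a slot are arbitrarily dependent, we show that the excess is at most $2\bar D$ for every batch size and every number of links. The factor $2$ is best possible. If we assume only that each link's erasure probability, given the past of all links, is at most its nominal value, the excess is at most $6\bar D$. In contrast, when each link is only required to be memoryless on its own, the excess can be larger than $\bar D$ by a factor logarithmic in the number of links.
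\end{abstract}

\section{Introduction}

When a batch of $n$ packets is coded across a line of $\ell$ erasure links, the worst link sets the rate and the remaining links add an overhead. Let $p_1,\ldots,p_\ell$ be the erasure probabilities. We assume throughout that $\ell\ge2$, that the coding field is large, and that there is a unique worst link $m$, so that $p_i<p_m<1$ for $i\neq m$. If $T_n$ is the time at which the destination can decode, the overhead is measured by the delay function
\[
D(n)=\E T_n-\frac{n}{1-p_m}.
\]
Dikaliotis, Dimakis, Ho and Effros~\cite{ddhe09,ddhe14} proved that if erasures are independent across links and slots, then for all $n$
\begin{equation}
D(n)\le \bar D:=p_mS,\qquad\text{where } S:=\sum_{i\ne m}\frac1{p_m-p_i},
\label{eq:source}
\end{equation}
and that $D(n)$ increases to $\bar D$. Their proof moves the worst link to the front by Weber's interchangeability theorem~\cite{weber} and then uses the product form of geometric queues in tandem. Both steps need independent links. However, a common interferer erases several links at once, and competition for a shared medium makes one link fail precisely when another succeeds. In this paper we ask how large the delay function can become under such dependence.

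Earlier work suggests that the loss should grow with the length of the line. Stochastic network calculus gives end-to-end delay bounds of order $\ell$ for independent nodes~\cite{fidler} and of order $\ell\log\ell$ without independence~\cite{cbl}, and the latter order can occur~\cite{blc}. Meilijson~\cite{meilijson} finds a similar logarithmic loss for last passage percolation under worst-case coupling of the weights. The parallel path results of~\cite{ddhe14} allow dependence between different paths, but not along a path. Haeupler's projection analysis~\cite{haeupler} applies to network coding in adversarial settings, but its pipelining bounds do not isolate a bounded excess over the min-cut time. We are not aware of an earlier bound within a constant factor of~\eqref{eq:source} for dependent links.

We show that dependence within a slot costs only a constant factor, and we find that factor. Call a line \emph{memoryless} if its vectors of link states in different slots are independent and identically distributed. The joint law within a slot is arbitrary. For such a line define
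\[
c_0=\min_{i\ne j}\Prob(\text{links $i$ and $j$ both fail}),\qquad
c_1=\max_{i\ne j}\Prob(\text{links $i$ and $j$ both succeed}).
\]

\begin{theorem}
\label{thm:main}
For a memoryless line with a unique worst link, the limit $D_\infty=\lim_n D(n)$ exists, $0\le D(n)\le D_\infty$ for all $n$, and
\begin{equation}
\frac{1-p_m-c_1}{1-p_m}\,S\;\le\; D_\infty\;\le\;\min\left\{1,\frac{p_m-c_0}{1-p_m}\right\}S .
\label{eq:twosided}
\end{equation}
In particular,
\begin{equation}
D(n)\le\frac{\bar D}{\max\{p_m,1-p_m\}}\le 2\bar D .
\label{eq:two}
\end{equation}
For every $\ell\ge2$ and every $p_m\in(0,1)$, the factor $1/\max\{p_m,1-p_m\}$ cannot be reduced.
\end{theorem}

The bounds~\eqref{eq:twosided} use only pairs of links, yet they can pin down the delay. If no two links ever succeed in the same slot, they give $D_\infty=S$ exactly. If the links are pairwise independent and $\epsilon=p_m-\min_ip_i$, they give
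\[
\left|\frac{D_\infty}{\bar D}-1\right|\le\frac{2\epsilon}{p_m(1-p_m)},
\]
however long the line is.

Our second result also drops independence in time. It covers, for example, a jammer that watches all the buffers and chooses a new joint law in each slot, subject to a limit on each link's erasure probability.

\begin{theorem}
\label{thm:adaptive}
Suppose that in every slot, conditionally on the states of all links in all earlier slots, link $i$ fails with probability at most $p_i$, where $p_i<p_m<1$ for $i\ne m$. Then $D(n)\le S=\bar D/p_m$ for all $n$. If $p_m\le1/6$, then also $D(n)\le4\bar D$. Hence in all cases
\[
\E T_n\le\frac{n}{1-p_m}+6\bar D .
\]
\end{theorem}

It is essential here to condition on the past of all the links. If one link repeats the erasures of another after a lag, the logarithm seen in~\cite{blc,meilijson} returns.

\begin{theorem}
\label{thm:lag}
Fix $0<p<p_1<1$, and let $\ell\ge1+2/p$ and $p_2=\cdots=p_\ell=p$. There is a stationary joint law, under which each link taken alone has independent erasures of probability $p_i$, such that for all $n$
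\[
D(n)\ge\frac{p_1-p}{2p_1}\left\lfloor\log_{1/p}\frac{\ell-1}2\right\rfloor\bar D .
\]
\end{theorem}

Section~\ref{sec:model} describes the model. Section~\ref{sec:general} proves the three theorems. It also shows, for memoryless lines, that positive orthant dependence never increases the delay and that $T_n$ is concentrated. Section~\ref{sec:discussion} shows that interchangeability fails for dependent links and lists what remains open. Two computations are left to the appendix.

\section{Model}
\label{sec:model}

Let $\xi_i(t)=1$ if link $i$ succeeds in slot $t\ge1$, and let $\xi_i(t)=0$ otherwise. We write $a_i=1-p_i$, and we denote the $i$th unit vector by $e_i$ and the all-ones vector by $\one$.

In each slot every node sends a random linear combination of the packets it held before that slot. As in~\cite{ddhe09,ddhe14}, we neglect unlucky choices of coefficients, so a successful transmission is innovative whenever the sender has higher rank than the receiver. The same dynamics describe forwarding with instantaneous hop-by-hop acknowledgments.

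It is convenient to give the source infinitely many packets. The rank $X_i(t)$ at the receiving end of link $i$ then satisfies $X_i(0)=0$ and
\begin{equation}
X_i(t)=\min\{X_i(t-1)+\xi_i(t),\;X_{i-1}(t-1)\},\qquad X_0\equiv\infty .
\label{eq:rec}
\end{equation}
With a batch of $n$ packets the ranks are $\min\{X_i(t),n\}$, and so
\[
T_n=\min\{t:X_\ell(t)\ge n\}.
\]
The recursion is monotone in the state and commutes with adding a constant to all ranks. Under the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:adaptive}, some truncated rank increases with conditional probability at least $a_m$ in each slot up to $T_n$. Therefore $\E T_n\le n\ell/a_m<\infty$.

Iterating~\eqref{eq:rec} gives the min-cut formula
\begin{equation}
X_\ell(t)=\min_\pi\sum_{s:\,\pi(s)=\pi(s-1)}\xi_{\pi(s)}(s).
\label{eq:cut}
\end{equation}
The minimum is over paths $\pi:\{0,\ldots,t\}\to\{1,\ldots,\ell\}$ with steps $0$ or $1$ and $\pi(t)=\ell$. Each path reads at most one link in each slot.

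\section{General Line Networks}
\label{sec:general}

\subsection{Splitting the line at the worst link}

In this subsection and the next the line is memoryless. We cannot permute the links freely, but a version of the reversibility property of production lines~\cite{muth} survives.

\begin{lemma}
\label{lem:reverse}
Reversing the order of the links does not change the law of $X_\ell(t)$ for any fixed $t$, nor the law of $T_n$ for any fixed $n$.
\end{lemma}
\begin{IEEEproof}
If $t<\ell-1$, then $X_\ell(t)=0$ in either order. Otherwise, replacing $\pi(s)$ by $\min\{\pi(s),s+1\}$ only removes terms from the sum in~\eqref{eq:cut}, so we may require $\pi(0)=1$. The resulting set of paths is invariant under reversing both time and the links. Reversing the first $t$ slots preserves their joint law, which proves the first claim. The second follows because $\{T_n\le t\}=\{X_\ell(t)\ge n\}$.
\end{IEEEproof}

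Consider the upstream line formed by links $1,\ldots,m$ and the downstream line formed by links $m,\ldots,\ell$. Give each an infinite source and drive both by $\xi$. Let $T_n^-$ and $T_n^+$ be their delays, and let $X_i^+(t)$, $m\le i\le\ell$, be the ranks in the downstream line. Put
\[
N(t)=\sum_{s\le t}\xi_m(s),\qquad U(t)=N(t)-X_m(t),\qquad V(t)=N(t)-X_\ell^+(t).
\]
The process $U(t)$ counts the wasted successes of the worst link, so its increments are $0$ or $1$. Hence $\E U(t)$ increases to a limit $h^-\in[0,\infty]$. Wald's identity gives $a_m\E T_n^-=n+\E U(T_n^-)$. By Lemma~\ref{lem:reverse}, the same reasoning applies to the downstream line, and $\E V(t)$ increases to a limit $h^+$. Monotone convergence now yields
\begin{equation}
\E T_n^{\pm}-\frac n{a_m}\;\uparrow\;\frac{h^\pm}{a_m}\qquad(n\to\infty),
\label{eq:halves}
\end{equation}
and both sequences are nonnegative.

The two halves of the line are dependent. Nevertheless, their overheads add in the limit.

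\begin{prop}
\label{prop:split}
If $h^-$ and $h^+$ are finite, then $D_\infty=(h^-+h^+)/a_m$, and $0\le D(n)\le D_\infty$ for all $n$.
\end{prop}
\begin{IEEEproof}
Fix $n$. For a state $x=(x_m\ge\cdots\ge x_\ell\ge0)$ of the downstream line, let $\Psi(x)$ be the expected number of slots until its last coordinate is at least $n$. The function $\Psi$ is nonincreasing and $\Psi(0)=\E T_n^+$. After the first success of link $m$, the state is at least $x+e_m$. Thus
\begin{equation}
\Psi(x)\le\frac1{a_m}+\Psi(x+e_m).
\label{eq:cost}
\end{equation}

Let $Z(t)=(X_m(t),\ldots,X_\ell(t))$ in the full line. We obtain $Z(t)$ from $Z(t-1)$ by making one step of the downstream line and then subtracting $(U(t)-U(t-1))e_m$. On $\{T_n\ge t\}$ the first operation lowers $\Psi$ by one in conditional expectation, and the second is controlled by~\eqref{eq:cost}. On $\{T_n<t\}$ the value of $\Psi$ stays zero. Hence
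\[
\E\Psi(Z(t))\le\E\Psi(Z(t-1))-\Prob(T_n\ge t)+\frac{\E U(t)-\E U(t-1)}{a_m}.
\]
Summing over $t$ gives $\E T_n\le\E T_n^++h^-/a_m$. By~\eqref{eq:halves}, $D(n)\le(h^-+h^+)/a_m$.

For the other direction let $0<k<n$. At the stopping time $T^-_{n-k}$ we have $Z\le(n-k)\one$. From then on, $Z$ is at most $(n-k)\one$ plus the state of a downstream line started empty at that time. Therefore
\[
\E T_n\ge\E T_{n-k}^-+\E T_k^+.
\]
Taking $k=\lfloor n/2\rfloor$ and using~\eqref{eq:halves} identifies the limit. Finally, $D(n)\ge0$ because $T_n\ge T_n^-$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

We estimate $h^+$ and $h^-$ in the same way. Take either the links $m,m+1,\ldots,\ell$ or the links $m,m-1,\ldots,1$, and relabel them $1,\ldots,d$, so that the worst link comes first. By Lemma~\ref{lem:reverse}, the corresponding $h^\pm$ equals $\lim_t\E[X_1(t)-X_d(t)]$ for this line. It is zero if $d=1$, so assume $d\ge2$.

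We pass to a cut-through version of the line, in which a packet can cross several links in one slot. For a word $z=(z(1),\ldots,z(t))$ with letters in $\{0,1\}^d$, let $Y_i(0)=0$ and
\[
Y_i(s)=\min\{Y_i(s-1)+z_i(s),\;Y_{i-1}(s)\},\qquad Y_0\equiv\infty .
\]
Each $Y_i$ has increments $0$ or $1$. When $z=\xi$, induction on $s$ therefore gives
\begin{equation}
Y_i(s)-(i-1)\le X_i(s)\le Y_i(s).
\label{eq:sandwich}
\end{equation}
If no two links succeed in the same slot, then $X=Y$. Unfolding the recursion, the total backlog of the cut-through line is
\begin{equation}
H(z):=Y_1(t)-Y_d(t)=\max_{1\le\pi(1)\le\cdots\le\pi(t)\le d}\ \sum_{s=1}^t\bigl(z_1(s)-z_{\pi(s)}(s)\bigr).
\label{eq:H}
\end{equation}

Prepending a letter cannot decrease $H$, and inserting the zero letter anywhere leaves $H$ unchanged. For a nonzero finite measure $\nu$ on $\{0,1\}^d$, let $h(\nu)$ be the increasing limit of $\E H$ over words of $t$ independent letters with law proportional to $\nu$. Adding mass at the zero letter does not change $h(\nu)$. This lets us compare the given line with measures of arbitrary total mass. For nonempty $A\subseteq\{1,\ldots,d\}$ put
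\[
\phi_\nu(A)=\int\Bigl(z_1-\min_{i\in A}z_i\Bigr)\,d\nu(z).
\]
The next lemma is a lattice analogue of the Sudakov--Fernique inequality (see~\cite{adler}), proved by Lindeberg's method of replacing one variable at a time.

\begin{lemma}
\label{lem:compare}
If $\phi_\nu(A)\le\phi_{\nu'}(A)$ for every nonempty $A$, then $h(\nu)\le h(\nu')$.
\end{lemma}
\begin{IEEEproof}
Add mass at the zero letter until the two measures have equal mass, and normalize them. The hypothesis is preserved. Fix all letters of a word except the $s$th. By~\eqref{eq:H},
\[
H=\max_i\bigl(\gamma_i+z_1(s)-z_i(s)\bigr),
\]
where the integers $\gamma_i$ depend only on the other letters. Let $A$ be the set of indices that maximize $\gamma_i$. Every other $\gamma_i$ is smaller by at least one, so
\[
H=\max_i\gamma_i+z_1(s)-\min_{i\in A}z_i(s).
\]
Changing the law of the $s$th letter from $\nu$ to $\nu'$ therefore cannot decrease $\E H$. Change the letters one by one and let $t\to\infty$.
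\end{IEEEproof}

We compare with two classical systems. In the first, only one link succeeds at a time, which gives a tandem of M/M/1 queues. In the second, only one link fails at a time. This is the longest weakly increasing subsequence of a random word, and its constant appears in~\cite{itw}.

\begin{lemma}
\label{lem:solvable}
Let $b_1,\ldots,b_d>0$.
\begin{itemize}
\item[(a)] If $b_1<b_i$ for all $i\ge2$, then $h\bigl(\sum_ib_i\delta_{e_i}\bigr)=\sum_{i\ge2}b_1/(b_i-b_1)$.
\item[(b)] If $b_1>b_i$ for all $i\ge2$, then $h\bigl(\sum_ib_i\delta_{\one-e_i}\bigr)=\sum_{i\ge2}b_i/(b_1-b_i)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Let $P$ be the law of one slot on our $d$ links. Then
\[
\phi_P(A)=\Prob(\text{some link of $A$ fails})-p_1=a_1-\Prob(\text{all links of $A$ succeed}).
\]

\emph{Upper bound.} Fix $j\in A$. As in Kounias' bound~\cite{kounias},
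\[
\Prob(\text{some link of $A$ fails})\le p_j+\sum_{i\in A\setminus\{j\}}\Prob(\xi_i=0,\ \xi_j=1)\le c_0+\sum_{i\in A}(p_i-c_0).
\]
Let $b_i=p_i-c_0+\epsilon$ with $\epsilon>0$, and let $\nu=\sum_ib_i\delta_{\one-e_i}$. Then $\phi_\nu(A)=\sum_{i\in A}b_i-b_1\ge\phi_P(A)$. Apply Lemmas~\ref{lem:compare} and~\ref{lem:solvable}(b) and let $\epsilon\to0$. Together with~\eqref{eq:sandwich}, this gives
\begin{equation}
h^\pm\le d-1+h(P)\le\sum_{i=2}^d\left(1+\frac{p_i-c_0}{p_1-p_i}\right)=\sum_{i=2}^d\frac{p_1-c_0}{p_1-p_i}.
\label{eq:upper}
\end{equation}

\emph{Lower bound.} Suppose that $c_1<a_1$, since otherwise the bound is trivial. Let $\nu=\sum_i(a_i-c_1)\delta_{e_i}$. For a singleton, $\phi_\nu(\{i\})=a_1-a_i=\phi_P(\{i\})$. For $|A|\ge2$, $\phi_\nu(A)=a_1-c_1\le\phi_P(A)$. Hence
\begin{equation}
h^\pm\ge h(P)\ge\sum_{i=2}^d\frac{a_1-c_1}{p_1-p_i}.
\label{eq:lower}
\end{equation}

Now restore the original labels, add~\eqref{eq:upper} and~\eqref{eq:lower} over the two halves, and apply Proposition~\ref{prop:split}. This proves the claims about the limit and all of~\eqref{eq:twosided} except $D_\infty\le S$. That inequality is a case of Theorem~\ref{thm:adaptive}, whose proof below does not use it. Since $c_0\ge0$ and $\bar D=p_mS$, inequality~\eqref{eq:two} follows.

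\emph{Sharpness.} Take $p_1=p$, $p_2=p-\epsilon$ and $p_3=\cdots=p_\ell=0$. Couple the first two links so that both succeed with probability $\max\{0,1-p_1-p_2\}$. Each of the other links adds exactly one slot to $T_n$. The lower bound in~\eqref{eq:twosided}, applied to the first two links, gives
\[
D_\infty\ge\frac1\epsilon\min\left\{1,\frac{p-\epsilon}{1-p}\right\},\qquad\text{while}\qquad \bar D=\frac p\epsilon+\ell-2 .
\]
As $\epsilon\to0$, the ratio of these expressions tends to $1/\max\{p,1-p\}$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:adaptive}}

The slots are no longer identically distributed, so we replace the stationary comparison by a potential function. Let the cell $(i,k)\in\{1,\ldots,\ell\}\times\{1,\ldots,n\}$ represent the passage of the $k$th innovative packet over link $i$, and order the cells coordinatewise. Let $w_1,\ldots,w_\ell$ be independent, nonnegative, integrable random variables. Give each cell $(i,k)$ an independent copy of $w_i$ as its weight, independently of the network. Let $G$ be the largest total weight of a chain of cells. This is the usual last passage representation of a tandem queue with independent service times~\cite{glynnwhitt}.

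\begin{lemma}
\label{lem:potential}
Suppose that
\begin{equation}
\E\max_{i\in I}(M_i+w_i)\ \ge\ 1+\E\max_{i\in I}(M_i+\eta_iw_i)
\label{eq:star}
\end{equation}
for every nonempty $I\subseteq\{1,\ldots,\ell\}$, all real numbers $M_i$, and every random vector $\eta\in\{0,1\}^I$ that is independent of $w$ and has $\Prob(\eta_i=1)\le p_i$. Then, under the hypothesis of Theorem~\ref{thm:adaptive}, $\E T_n\le\E G$.

If the line is memoryless and~\eqref{eq:star} is always an equality for $\eta_i=1-\xi_i(1)$, then $\E T_n=\E G$.
\end{lemma}
\begin{IEEEproof}
Let $x=(x_1\ge\cdots\ge x_\ell)$ be a vector of truncated ranks, and put $x_0=n$. The unfinished cells are those with $k>x_i$. Let $G(x)$ be the largest weight of a chain of unfinished cells, and let $\Phi(x)=\E G(x)$. Then $\Phi(0)=\E G$ and $\Phi(n\one)=0$.

If $x\ne n\one$, the set $I=\{i:x_i<x_{i-1}\}$ is nonempty. The minimal unfinished cells are $(i,x_i+1)$ for $i\in I$. Call their weights $w_i$, and let $M_i$ be the largest weight of a possibly empty chain strictly above $(i,x_i+1)$. No minimal cell lies above another, so $(M_i)_{i\in I}$ is independent of $(w_i)_{i\in I}$. Moreover $G(x)=\max_{i\in I}(M_i+w_i)$.

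The next slot finishes exactly those minimal cells whose links succeed. This has the same effect on $G(x)$ as setting their weights to zero. The new value is thus $\max_{i\in I}(M_i+\eta_iw_i)$, with $\eta_i=1-\xi_i$. Apply~\eqref{eq:star} conditionally on the $M_i$ and on the past of the network. It shows that $\Phi$ falls by at least one in conditional expectation in each slot $t\le T_n$. Summing over $t$ gives $\E T_n\le\Phi(0)$.

In the case of equality, the expected fall is exactly one. Since $\Phi$ is bounded and $T_n$ is finite almost surely, we then get $\E T_n=\Phi(0)$.
\end{IEEEproof}

\emph{Exponential weights.} Let $w_i$ be exponential with rate $a_i$. Let $\Delta_i$ be the decrease in $\max_{j\in I}(M_j+w_j)$ when $w_i$ alone is set to zero. At most one $\Delta_i$ is positive, so
\begin{equation}
\max_{i\in I}(M_i+w_i)-\max_{i\in I}(M_i+\eta_iw_i)\ge\sum_{i\in I}(1-\eta_i)\Delta_i .
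\label{eq:drop}
\end{equation}
For a Lipschitz function $F$, integration by parts gives $a_i\E[F(w_i)-F(0)]=\E F'(w_i)$. Thus $a_i\E\Delta_i$ is the probability that $i$ attains the maximum, and $\sum_{i\in I}a_i\E\Delta_i=1$. Taking expectations in~\eqref{eq:drop} proves~\eqref{eq:star}. Equality holds if $\Prob(\eta_i=1)=p_i$ for all $i$ and no two of the $\eta_i$ vanish together.

To bound $\E G$, let $\lambda=\sum_ia_i$. Consider the memoryless line in which exactly one link succeeds in each slot, this being link $i$ with probability $a_i/\lambda$. By the equality case, applied with weights $\lambda w_i$, its expected delay is $\lambda\E G$. For both halves of this line $X=Y$, so Lemma~\ref{lem:solvable}(a) gives
\[
h^-+h^+=\sum_{i\ne m}\frac{a_m}{a_i-a_m}=a_mS .
\]
Proposition~\ref{prop:split} then gives $\lambda\E G\le(\lambda/a_m)(n+a_mS)$. For the original line we conclude that $\E T_n\le\E G\le n/a_m+S$, that is, $D(n)\le S$.

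\emph{Shifted geometric weights.} For reliable links, exponential weights fluctuate far more than the true service times, and we need a different choice. Assume $p_m\le1/6$. Put $\theta_i=p_i/a_i$ and $\theta=\theta_m\le1/5$. Define $r_i$ and independent integer-valued variables $K_i\ge0$ by
\[
\frac{r_i}{1-r_i}=\frac{\theta_i+\theta}2,\qquad \Prob(K_i\ge j)=r_i^{\,j}\quad(j\ge0),
\]
and let
\begin{equation}
w_i=1-\theta+2K_i .
\label{eq:weights}
\end{equation}
Then $\E w_i=1+\theta_i=1/a_i$. Also $r_m=p_m$, and $p_i<r_i<r_m$ for $i\ne m$.

\begin{lemma}
\label{lem:geometric}
If $p_m\le1/6$, the weights~\eqref{eq:weights} satisfy~\eqref{eq:star}.
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Every maximal chain has $n+\ell-1$ cells. Hence $G=(1-\theta)(n+\ell-1)+2G_K$, where $G_K$ is the largest chain weight for the weights $K_i$. The variable $n+\ell-1+G_K$ has the law of the delay of a line of independent links with erasure probabilities $r_i$, since the service times of that line are independent copies of $1+K_i$. Applying~\eqref{eq:source} to that line gives
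\[
\E G_K\le n\theta+\sum_{i\ne m}\frac{r_i}{r_m-r_i}.
\]
From the definition of $r_i$,
\[
\frac{r_i}{r_m-r_i}=\frac{(\theta+\theta_i)(1+\theta)}{\theta-\theta_i}=\frac{p_i+a_i\theta}{p_m-p_i}=\frac{2p_m}{p_m-p_i}-(1-\theta).
\]
Therefore
\[
\E T_n\le\E G\le n(1+\theta)+4\bar D-(1-\theta)(\ell-1)\le\frac n{a_m}+4\bar D .
\]
If instead $p_m>1/6$, then $D(n)\le S\le6\bar D$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:lag}}

We let one erasure pattern travel down the line, so that packets become trapped behind its bursts. Let $L=\lfloor\log_{1/p}((\ell-1)/2)\rfloor\ge1$. Let $\zeta(t)$, $t\in\mathbb Z$, be independent bits that equal $0$ with probability $p$. Put
\[
\xi_i(t)=\zeta\bigl(t-(i-2)(L+1)\bigr),\qquad 2\le i\le\ell,
\]
and let link $1$ have independent erasures, independent of $\zeta$.

Let $\sigma$ be the slot of the $n$th success of link $1$. Let $s$ be the largest of $\sigma,\sigma-L,\sigma-2L,\ldots$ for which $\zeta(s+1)=\cdots=\zeta(s+L)=0$. Then $\E(\sigma-s)\le Lp^{-L}\le L(\ell-1)/2$.

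Put $s_i=s+(i-2)(L+1)$. For $i\ge2$, link $i$ fails in slots $s_i+1,\ldots,s_i+L$. So if the $n$th packet crosses link $i-1$ no earlier than slot $s_i$, it crosses link $i$ no earlier than slot $s_{i+1}$. It crosses link $1$ in slot $\sigma\ge s_2$, and induction gives $T_n\ge s+(\ell-1)(L+1)$. Since $\E\sigma=n/a_1$, we obtain $D(n)\ge L(\ell-1)/2$. This is the stated bound, because $\bar D=(\ell-1)p_1/(p_1-p)$.

\subsection{Positive dependence and concentration}

Formula~\eqref{eq:cut} has two further short consequences for memoryless lines.

\begin{prop}
\label{prop:orthant}
Consider two memoryless lines of equal length. Suppose that, for every set of links, the probability that all of them succeed in a slot is at least as large in the first line as in the second. Then $T_n$ is stochastically no larger in the first line.
\end{prop}
\begin{IEEEproof}
Fix all slots except the $s$th. By~\eqref{eq:cut},
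\[
X_\ell(t)=\min\Bigl\{\gamma_0,\ \min_i\bigl(\gamma_i+\xi_i(s)\bigr)\Bigr\}
\]
for some $\gamma_i\in\mathbb Z\cup\{\infty\}$. The event $\{X_\ell(t)\ge n\}$ is therefore either impossible or equal to the event that a certain, possibly empty, set of links all succeed in slot $s$. Now change the laws of the slots one at a time.
\end{IEEEproof}

In particular, the bound $D(n)\le\bar D$ holds unchanged for a memoryless line with positive orthant dependence, meaning that every set $A$ of links succeeds together with probability at least $\prod_{i\in A}a_i$.

\begin{prop}
\label{prop:conc}
Consider a memoryless line with a unique worst link. Let $t\ge1$ be an integer and let $y\ge0$. Then
\begin{align*}
\Prob(T_n\le t)&\le e^{-2a_m^2y^2/t}&&\text{if } t=n/a_m-y,\\
\Prob(T_n>t)&\le e^{-2a_m^2y^2/t}&&\text{if } t=n/a_m+D_\infty+y .
\end{align*}
\end{prop}
\begin{IEEEproof}
The first bound is Hoeffding's inequality for $N(t)\ge X_\ell(t)$.

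For the second, note that $X_m(s)\ge X_m^+(s)-U(t)$ for all $s\le t$. By~\eqref{eq:rec}, this inequality passes to every later link. Hence $X_\ell(t)\ge N(t)-U(t)-V(t)$, and
\[
\E X_\ell(t)\ge a_m(t-D_\infty)=n+a_my .
\]
By~\eqref{eq:cut}, changing all the link states of one slot changes $X_\ell(t)$ by at most one. The bounded differences inequality~\cite{mcdiarmid}, applied to the $t$ independent slots, finishes the proof.
\end{IEEEproof}

This is the martingale method of~\cite{ddhe09}, with whole slots exposed in place of single links. The change removes both the need for independent links and a factor $\ell$ from the denominator of the exponent.

\section{Discussion and Conclusions}
\label{sec:discussion}

The bound~\eqref{eq:source} survives dependence within a slot up to a factor $2$, although the symmetry used to prove it does not. To see that order matters, take three links. Let the worst link be independent of the other two, and let those two always fail together, with probability $0<p<p_m$. If the worst link is in the middle, each half consists of two independent links, and Proposition~\ref{prop:split} gives
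\[
D_\infty=\frac{2p_m}{p_m-p}.
\]
If the worst link is first, every packet crosses the third link at the first common success after it has crossed the second. Then
\[
D_\infty=\frac{p_m}{p_m-p}+\frac1{1-p},
\]
which is strictly smaller.

Three questions remain open. For memoryless lines, \eqref{eq:halves} shows that $D(n)$ is nondecreasing when the worst link is at an end, but for an interior worst link we have shown only that $D(n)$ never exceeds its limit. The best universal constant in Theorem~\ref{thm:adaptive} lies between $2$ and $6$, and we do not know whether adaptivity raises it above $2$. Finally, our examples that approach the factor $2$ are dominated by two links. The worst factor for a long line of comparable links may be smaller.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:solvable}]
The queue lengths $Q_i=Y_{i-1}-Y_i$, $2\le i\le d$, form a Markov chain, and $H=\sum_iQ_i$. We claim that it has the stationary law
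\[
\mu(q)=\prod_{i=2}^d(1-\rho_i)\rho_i^{q_i},
\]
with $\rho_i=b_1/b_i$ in case (a) and $\rho_i=b_i/b_1$ in case (b).

In case (a), the chain is a uniformized tandem of M/M/1 queues with arrival rate $b_1$ and service rates $b_2,\ldots,b_d$. The claim is then Jackson's product form~\cite{kelly}.

In case (b), the letter $\one-e_j$ adds a packet to queue $j$ if $j\ge2$. It also removes a packet from the first nonempty queue $l>j$, if there is one. Write $l=d+1$ if there is none, and set $\rho_1=\rho_{d+1}=1$. A transition of type $(j,l)$ can lead to the state $q$ exactly when $q_{j+1}=\cdots=q_{l-1}=0$ and either $j=1$ or $q_j\ge1$. For each $l\in\{2,\ldots,d+1\}$, exactly one $j<l$ has this property. The corresponding previous state $q'$ satisfies
\[
b_j\,\mu(q')=b_j\,\frac{\rho_l}{\rho_j}\,\mu(q)=b_1\rho_l\,\mu(q).
\]
Summing over $l$ gives $(b_1+\cdots+b_d)\mu(q)$, which is the balance equation.

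In both cases the chain is irreducible, and it is aperiodic because it can stay at the empty state. It therefore converges in law to $\mu$, and Fatou's lemma gives $h\ge\sum_{i\ge2}\rho_i/(1-\rho_i)$.

Conversely, start the recursion with $Y_1(0)=0$ and with queues drawn from $\mu$. Compared with the empty start, this leaves $Y_1(t)$ unchanged and can only lower $Y_d(t)$. So $\E H\le\sum_{i\ge2}\rho_i/(1-\rho_i)$ for every $t$. Substituting the values of $\rho_i$ gives the two formulas.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:geometric}]
Subtract a constant so that $\max_{i\in I}M_i=0$, and choose $i_0\in I$ with $M_{i_0}=0$. We have
\begin{equation}
\E w_{i_0}-\E[\eta_{i_0}w_{i_0}]\ge a_{i_0}\E w_{i_0}=1 .
\label{eq:leader}
\end{equation}
This settles the case $|I|=1$. Otherwise let $J=I\setminus\{i_0\}$ and $W_j=M_j+2K_j$, and define the nonincreasing functions
\[
\Lambda(x)=\sum_{j\in J}\Prob(W_j>x),\qquad g(x)=\min\{1,\Lambda(x)\},\qquad u(x)=\Prob(2K_{i_0}>x).
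\]
For every real $x$ we have $\Prob(W_j>x+2)\ge r_j\Prob(W_j>x)$. Equality holds for $x\ge0$, because $M_j\le0$. In particular,
\begin{equation}
\Lambda(x+2)\le\Lambda(x)/6\qquad(x\ge0).
\label{eq:decay}
\end{equation}

For the left side of~\eqref{eq:star}, write $\max_{i\in I}(M_i+w_i)=w_{i_0}+(\max_{j\in J}W_j-2K_{i_0})^+$. By independence,
\begin{equation}
\E\max_{i\in I}(M_i+w_i)\ge\E w_{i_0}+\int_0^\infty\bigl(1-u(x)\bigr)\bigl(1-e^{-\Lambda(x)}\bigr)\,dx .
\label{eq:left}
\end{equation}
For the right side, let $x\ge0$ and $j\in J$. Since $M_j\le0$ and $p_j\le r_j$,
\[
\Prob(M_j+\eta_jw_j>x)\le r_j\Prob(W_j>x-1+\theta)\le\Prob(W_j>x+1+\theta).
\]
The union bound, which needs no assumption on the joint law of $\eta$, then gives
\begin{equation}
\E\max_{i\in I}(M_i+\eta_iw_i)\le\E[\eta_{i_0}w_{i_0}]+\int_{1+\theta}^\infty g(x)\,dx .
\label{eq:right}
\end{equation}
Let $f(y)=\min\{1,y\}-1+e^{-y}$. Since $1-e^{-\Lambda}\le g$, we have $(1-u)(1-e^{-\Lambda})\ge g-f(\Lambda)-ug$. By~\eqref{eq:leader}, \eqref{eq:left} and~\eqref{eq:right}, it suffices to prove
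\begin{equation}
\int_0^\infty\bigl[f(\Lambda(x))+u(x)g(x)\bigr]\,dx\le\int_0^{1+\theta}g(x)\,dx .
\label{eq:goal}
\end{equation}

We first show that every nonnegative sequence with $y_{k+1}\le y_k/6$ satisfies
\begin{equation}
\sum_{k\ge0}f(y_k)\le\frac25\min\{1,y_0\}.
\label{eq:lacunary}
\end{equation}
On $[0,1]$ the function $f$ is increasing and convex, with $f(y)\le y/e$ and $f(y)\le y^2/2$. For $y\ge1$ it equals $e^{-y}$. If $y_0\le1$, the sum is at most $y_0/e+y_0^2/70\le2y_0/5$.

If $y_0>1$, let $k\ge1$ be the first index with $y_k\le1$. The terms with indices $k-1$ and $k$ add up to at most
\[
f(y_k)+e^{-\max\{1,\,6y_k\}} .
\]
As a function of $y_k$, this is increasing on $[0,1/6]$ and convex on $[1/6,1]$. It is therefore at most $1/e+\max\{f(1/6),e^{-6}\}\le1/e+1/72$. The later terms add up to at most $1/70$, and the earlier ones to at most $\sum_{j\ge1}e^{-6^j}<1/400$. Since
\[
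\frac1e+\frac1{72}+\frac1{70}+\frac1{400}<0.399,
\]
inequality~\eqref{eq:lacunary} follows.

For $x\in[0,2)$, apply~\eqref{eq:lacunary} to $y_k=\Lambda(x+2k)$, as~\eqref{eq:decay} allows. We also have $g(x+2k)\le g(x)$ and $\sum_{k\ge0}u(x+2k)=\E K_{i_0}\le\theta$. The left side of~\eqref{eq:goal} is therefore at most
\[
\Bigl(\frac25+\theta\Bigr)\int_0^2g(x)\,dx\le\frac{1+\theta}2\int_0^2g(x)\,dx\le\int_0^{1+\theta}g(x)\,dx .
\]
The first inequality uses $\theta\le1/5$, and the second holds because $g$ is nonincreasing.
\end{IEEEproof}

\end{document}
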